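# Well-posedness of l-set convex optimization problems under recurrent variable order structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu and Cheng proved that uniquely solvable l-set convex minimization and concave maximization problems in finitely many variables are well-posed, under hypotheses which force the ordering cone to be constant. We determine the variable order structures to which these theorems extend. Let the feasible set be closed and convex in a normed space, let the image space be a Banach space, and let the cone mapping have closed graph and a common interior direction. Under a normality condition on the cones, all closed convex minimization problems with cone-bounded values and a nonempty bounded set of strong solutions are well-posed if and only if the feasible set is locally compact and, on every feasible ray, the cone at the initial point is contained in the cone at a later point. For lower semi-continuous concave maximization with compact convex values, and cones with a common lineality space, the exact condition is stronger: besides local compactness, every feasible ray must contain a point whose cone contains all the others. Both restrictions on the cones hold for constant cones and for uniformly pointed cones in $\mathbb R^m$, and neither can be omitted.

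*Keywords:* Well-posedness, l-set optimization, variable order structure, recession direction, gap function

## 1 Introduction

In the set optimization criterion of Kuroiwa [1], the values of a set-valued objective are compared as whole sets. A problem of this kind is well-posed when its approximate solutions accumulate at exact ones. For a constant ordering cone this property has been studied in [2-5], among others. A recurring theme is that, in finite dimensions, convexity and a compact solution set lead to well-posedness; see [6] for scalar problems and [3, 7, 8] for vector and set-valued ones.

Set relations with variable cones were developed in [9]. The work closest to ours is that of Qu and Cheng [10]. Their concluding results, Theorems 32 and 33, derive well-posedness from convexity and uniqueness of the strong solution. They also treat compact solution sets when all approximate solution sets are connected [10, Theorems 19 and 20].

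It is known that convexity of a cone mapping, or of an epigraph formed with variable cones, tends to force the cones to be constant [11, 12]. This happens under the hypotheses of both concluding theorems of [10] (Proposition 10). When the cones do vary, the approximate solution sets of a convex problem may be disconnected (Example 17), so the connectedness criterion does not settle the matter either. We show that the answer depends on the behaviour of the cones along rays, and that it is different for minimization and maximization.

Throughout, $X$ is a nonempty closed convex subset of a real normed space $\mathfrak X$, and $Y$ is a real Hausdorff topological vector space. The mapping $C:X\to2^Y$ has closed graph, and each $C(x)\ne Y$ is a closed convex cone with nonempty interior. We put $\bar C=\bigcap_{x\in X}C(x)$. The mapping $e:X\to Y$ satisfies $e(x)\in-\operatorname{int}C(x)$, and $f:X\to2^Y$ has nonempty values. As in [10], consider

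$$(lP)\quad l\text{-Minimize}_C\ f(x),\ x\in X,\qquad\qquad (lQ)\quad l\text{-Maximize}_C\ f(x),\ x\in X.$$

For $\varepsilon\ge0$, their approximate solution sets are

$$\mathcal F^l(\varepsilon)=\{x\in X: f(y)\subset f(x)+\varepsilon e(x)+C(x),\ \forall y\in X\},$$
$$\mathcal G^l(\varepsilon)=\{x\in X: f(x)\subset f(y)+\varepsilon e(x)+C(x),\ \forall y\in X\}.$$

The sets of strong solutions are $\mathcal F^l=\mathcal F^l(0)$ and $\mathcal G^l=\mathcal G^l(0)$. Problem $(lP)$ is *well-posed* if $\mathcal F^l\neq\emptyset$ and every sequence $x_n\in\mathcal F^l(\varepsilon_n)$ with $\varepsilon_n\to0$ has a subsequence converging to a point of $\mathcal F^l$. The definition for $(lQ)$ uses $\mathcal G^l$ in the same way. A well-posed problem has a nonempty compact solution set.

Section 2 introduces recurrence and the other assumptions. Section 3 proves sufficient criteria, which contain [10, Theorems 32 and 33] and need neither uniqueness nor a common interior direction. Section 4 proves the converse statements. The main results, Theorems 15 and 16, are in Section 5, together with examples.

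## 2 Preliminaries

Semi-continuity of set-valued mappings is meant in the sense of Berge. A set $A$ is *$K$-bounded* if, for each neighborhood $W$ of $0$, there is $\lambda>0$ with $A\subset\lambda W+K$. A mapping $\Gamma:X\to 2^Y$ is *convex-like* if
$$(1-s)\Gamma(x)+s\Gamma(x')\subset\Gamma((1-s)x+sx'),\qquad\forall x,x'\in X,\ s\in[0,1],$$
and *concave-like* if the reverse inclusions hold. We write $\tau^\pm=\max\{\pm\tau,0\}$. A *direction* of $X$ is a vector $d\ne0$ with $X+\mathbb R_+d\subset X$.

**Lemma 1.** *Let $X$ be locally compact. Every bounded sequence in $X$ has a convergent subsequence. If $x_n\in X$ and $\|x_n\|\to\infty$, then a subsequence of $x_n/\|x_n\|$ converges to a direction of $X$.*

**Proof:** Fix $a\in X$ and a compact neighborhood of $a$ in $X$. If $\{x_n\}$ is bounded, then all points $a+s(x_n-a)$ lie in this neighborhood for a fixed small $s>0$. This proves the first assertion. If $r_n=\|x_n\|\to\infty$, apply it to $a+(x_n-a)/r_n$. Along a subsequence, $x_n/r_n\to d$ with $\|d\|=1$. For $y\in X$ and $t>0$,
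$$y+td=\lim\,[(1-t/r_n)y+(t/r_n)x_n]\in X.\qquad\square$$

**Definition 2.** The mapping $C$ is

(i) *recurrent* if, for every $a\in X$ and every direction $d$, there is $t>0$ with $C(a)\subset C(a+td)$;

(ii) *strongly recurrent* if, for every $a\in X$ and every direction $d$, there is $t>0$ with $\bigcup_{x\in X}C(x)\subset C(a+td)$.

Constant mappings are strongly recurrent. Periodic mappings on $\mathbb R$ are recurrent, and so are mappings that depend periodically on $\|x\|$ or increase with $\|x\|$.

**Lemma 3.** *Let $a\in X$ and let $d$ be a direction.*

*(i) If $C$ is recurrent, then $C(a)\subset C(a+td)$ for arbitrarily large $t$.*

*(ii) Let $S\subset Y$. If each countable subset of $S$ lies in $C(a+td)$ for some $t>0$, then so does $S$.*

**Proof:** (i) The set $\{t\ge0:C(a)\subset C(a+td)\}$ is nonempty and closed. If it had a largest element $t^*$, recurrence at $a+t^*d$ would give a larger one.

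(ii) Otherwise the open sets $\{t>0:v\notin C(a+td)\}$, $v\in S$, cover $(0,\infty)$. A countable subcover contradicts the hypothesis. □

The following conditions on $C$ and $e$ are assumed only where stated. The first is taken from [10].

**(C)** There is $k\in\operatorname{int}\bar C$ such that $e(x)=-k$ for all $x\in X$.

**(E)** The set $\{e(x)/(1+\|x\|):x\in X\}$ is bounded in $Y$.

**(L)** The space $C(x)\cap(-C(x))$ does not depend on $x$.

**(N)** $X$ is a finite union of sets $X_i$ with the following property. For each neighborhood $V$ of $0$ in $Y$ there is a neighborhood $W$ of $0$ such that
$$(W+C(x'))\cap(W-C(x))\subset V-\bar C$$
whenever $x$ and $x'$ belong to the same $X_i$.

Clearly (C) implies (E). For $Y=\mathbb R^m$, call $C$ *uniformly pointed* if there are $\delta>0$ and unit vectors $p_x$ such that $\langle p_x,c\rangle\ge\delta\|c\|$ for all $x\in X$ and $c\in C(x)$.

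**Lemma 4.** *Both (L) and (N) hold in each of the following cases:*

*(i) $C$ is constant;*

*(ii) $Y$ is normed and all $C(x)$ lie in one normal convex cone $K$;*

*(iii) $Y=\mathbb R^m$ and $C$ is uniformly pointed.*

**Proof:** In case (i), (L) is trivial and (N) holds with $W=V$. In the other cases the cones are pointed, so (L) holds.

In case (ii), there is $\gamma$ with $\|c'\|\le\gamma\|c+c'\|$ for $c,c'\in K$. If $y=w+c'=w'-c$ with $\|w\|,\|w'\|\le\rho$, then $\|y\|\le(1+2\gamma)\rho$. This gives (N), since $0\in\bar C$.

In case (iii), take a finite $\delta/2$-net $\{q_i\}$ of the unit sphere and put $X_i=\{x:\|p_x-q_i\|\le\delta/2\}$. For $x\in X_i$, the cone $C(x)$ lies in $\{y:\langle q_i,y\rangle\ge\delta\|y\|/2\}$, which is normal with $\gamma=2/\delta$. The estimate of case (ii) applies on each $X_i$. □

For the objective we use the following conditions, where $x,x'\in X$ and $s\in[0,1]$ are arbitrary and $z=(1-s)x+sx'$.

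**(p1)** $f+C$ has closed graph, and each $f(x)$ is $C(x)$-bounded.

**(p2)** $(1-s)f(x)+sf(x')\subset f(z)+C(z)$.

**(q1)** $f$ is lower semi-continuous with compact convex values.

**(q2)** $f(z)\subset(1-s)f(x)+sf(x')+C(z)$.

Condition (p2) is the set-valued form of the convexity used by Bello Cruz and Bouza Allende [13]. It holds if $f+C$ or $f+\bar C$ is convex-like. Condition (q2) holds if $f$ is concave-like.

If $Y$ is normed, every upper semi-continuous $f$ with compact values satisfies (p1). Indeed, let $x_n\to x$ and $u_n+c_n\to v$, with $u_n\in f(x_n)$ and $c_n\in C(x_n)$. A subsequence of $\{u_n\}$ converges to some $u\in f(x)$, and then $v-u\in C(x)$.

## 3 Sufficient criteria for well-posedness of (lP) and (lQ)

We adapt the recession argument of convex analysis [14, Section 8]. The difficulty is that each approximate solution is compared with other points in its own cone.

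**Lemma 5.** *Let $X$ be locally compact, let (E), (N), (p1) and (p2) hold, and let $\mathcal F^l\ne\emptyset$. If $(lP)$ is not well-posed, then there is a direction $d$ such that*
$$f(y)\subset f(y+td)+C(y+td),\qquad\forall y\in X,\ \forall t>0.\tag{1}$$

**Proof:** Take $x_n\in\mathcal F^l(\varepsilon_n)$, with $\varepsilon_n\to0$, having no subsequence that converges to a solution. For each $u\in\bigcup_{y\in X}f(y)$,
$$u-\varepsilon_ne(x_n)\in f(x_n)+C(x_n).\tag{2}$$
By (E), (p1) and (2), the limit of any convergent subsequence would belong to $\mathcal F^l$. Hence $r_n=\|x_n\|\to\infty$ by Lemma 1. After passing to a subsequence and relabeling, we may assume that $x_n/r_n$ converges to a direction $d$ and that all $x_n$ lie in one of the sets $X_i$ of (N).

Fix one $u$ as above. By (2) and $x_1\in\mathcal F^l(\varepsilon_1)$, there are $u_n\in f(x_n)$ with
$$u_n\in\big(f(x_1)+\varepsilon_1e(x_1)+C(x_1)\big)\cap\big(u-\varepsilon_ne(x_n)-C(x_n)\big).$$
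Fix $t>0$ and put $s_n=t/r_n$. Let $V$ be a neighborhood of $0$, and choose $W$ by (N). The set $f(x_1)+\varepsilon_1e(x_1)$ is $C(x_1)$-bounded, and $s_n(u-\varepsilon_ne(x_n))\to0$ by (E). Thus, for large $n$,
$$s_nu_n\in(W+C(x_1))\cap(W-C(x_n))\subset V-\bar C.$$
Choose $c_n\in\bar C$ with $s_nu_n+c_n\in V$.

Now let $y\in X$, $v\in f(y)$ and $z_n=(1-s_n)y+s_nx_n$. Then $z_n\to y+td$, and (p2) gives
$$(1-s_n)v+s_nu_n+c_n\in f(z_n)+C(z_n).$$
For large $n$ the left side lies in $v+V+V$. Since $V$ is arbitrary, $(y+td,v)$ belongs to the closure of the graph of $f+C$. So (p1) yields (1). □

**Theorem 6.** *Let $X$ be locally compact, let $C$ be recurrent, and let (E), (N), (p1) and (p2) hold. Then $(lP)$ is well-posed if and only if $\mathcal F^l$ is nonempty and bounded.*

**Proof:** Only sufficiency needs proof. Suppose that $a\in\mathcal F^l$ and that $(lP)$ is not well-posed. Take $d$ from Lemma 5. By Lemma 3 (i), there are points $z=a+td$, with $t$ arbitrarily large, such that $C(a)\subset C(z)$. For these points (1) gives
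$$f(y)\subset f(a)+C(a)\subset f(z)+C(z),\qquad\forall y\in X.$$
Hence $\mathcal F^l$ is unbounded. □

**Theorem 7.** *Let $X$ be locally compact, let $C$ be strongly recurrent, and let (E), (q1) and (q2) hold. Then $(lQ)$ is well-posed if and only if $\mathcal G^l$ is nonempty and bounded.*

**Proof:** If $\Gamma:X\to2^Y$ has closed graph, lower semi-continuity of $f$ gives
$$z_n\to z,\quad w_n\to0,\quad f(z_n)\subset w_n+\Gamma(z_n)\quad\Longrightarrow\quad f(z)\subset\Gamma(z).\tag{3}$$
Let $\mathcal G^l$ be nonempty and bounded, and let $x_n\in\mathcal G^l(\varepsilon_n)$ with $\varepsilon_n\to0$. For each $y$, the mapping $f(y)+C(\cdot)$ has closed graph because $f(y)$ is compact. By (E) and (3), every subsequential limit of $\{x_n\}$ lies in $\mathcal G^l$. By Lemma 1, it remains to exclude the case where $r_n=\|x_n\|\to\infty$ and $x_n/r_n$ converges to a direction $d$.

Fix $a\in\mathcal G^l$. Strong recurrence, applied at the points $a+jd$, $j\in\mathbb N$, gives points $z=a+td$ with $t$ arbitrarily large such that $C(z)$ contains every $C(x)$. Fix such a point, and put $s_n=t/r_n$ and $z_n=(1-s_n)a+s_nx_n$. For $y\in X$, the set $A=f(y)+C(z)$ is closed and convex, and
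$$f(a)\subset A,\qquad f(x_n)\subset\varepsilon_ne(x_n)+A.$$
By (q2), $f(z_n)\subset s_n\varepsilon_ne(x_n)+A$ for large $n$. Now (E) and (3) give $f(z)\subset A$. Thus $z\in\mathcal G^l$, contrary to boundedness. □

**Corollary 8.** *In Theorem 6 (resp., Theorem 7), suppose that $e$ is bounded and that the solution set is nonempty and bounded. Then there is $\gamma>0$ such that $\|x\|\le\gamma(1+\varepsilon)$ for all $\varepsilon\ge0$ and all $x\in\mathcal F^l(\varepsilon)$ (resp., $x\in\mathcal G^l(\varepsilon)$).*

**Proof:** The theorem also applies with $\tilde e(x)=(1+\|x\|)e(x)$. Hence, for some $\varepsilon_0>0$, the set of $\varepsilon_0$-solutions relative to $\tilde e$ is bounded. An $\varepsilon$-solution $x$ relative to $e$ either belongs to this set or satisfies $\varepsilon_0(1+\|x\|)<\varepsilon$. □

For strictly convex minimization, recurrence is not needed.

**Corollary 9.** *Let $X$ be locally compact, $Y=\mathbb R^m$, $C$ uniformly pointed, and let (E) hold. Let $f$ be upper semi-continuous with compact values. Assume (p2), with $\operatorname{int}C(z)$ in place of $C(z)$ whenever $x\ne x'$ and $0<s<1$. If $\mathcal F^l\neq\emptyset$, then $(lP)$ is well-posed.*

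**Proof:** Otherwise (1) holds for some $d$. Take $a\in\mathcal F^l$ and put $\theta(x)=\min_{u\in f(x)}\langle p_a,u\rangle$. Then $\theta\ge\theta(a)$ on $X$. Since $C$ has closed graph and the unit sphere is compact, $p_a$ is nonnegative on $C(z)$ for all $z$ near $a$. By (1), $\theta(a+td)=\theta(a)$ for small $t\ge0$. But $p_a$ is positive on $\operatorname{int}C(z)$ for these $z$, so $\theta$ is strictly convex near $a$. This is a contradiction. □

We now compare with [10]. In its Theorems 32 and 33, $\mathfrak X$ is locally compact, hence finite dimensional. Moreover, $C$ is upper semi-continuous, hence has closed graph; (C) holds; each $f(x)$ is $C(x)$-bounded with $f(x)+C(x)$ closed; and the solution is unique. Theorem 32 also assumes that $f$ is upper semi-continuous and $f+C$ is convex-like. Theorem 33 assumes (q1), that $f$ is concave-like, and that $C$ is convex-like. The first assertion below is a variant of observations in [11] and [12, Proposition 3.1].

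**Proposition 10.** *Under the hypotheses of [10, Theorem 32] or [10, Theorem 33], $C$ is constant. These theorems are special cases of Theorems 6 and 7, respectively.*

**Proof:** Let $x,x'\in X$, $c\in C(x')$ and $z_s=(1-s)x+sx'$ with $0<s<1$. If $C$ is convex-like, then $c\in C(z_s)$. If $f+C$ is convex-like, take $w\in(1-s)f(x)+sf(x')$. Then $w+nc\in f(z_s)+C(z_s)$ for all $n$. Dividing by $n$ and using $C(z_s)$-boundedness, we again get $c\in C(z_s)$. Letting $s\to0$ gives $c\in C(x)$. So $C$ is a constant cone $K$.

Consequently $C$ is strongly recurrent and (N) holds. Only the closedness of the graph of $f+K$ in Theorem 32 remains to be checked. If $v\notin f(x)+K$, choose an open neighborhood $W$ of $0$ with $(v+W)\cap(f(x)+W+K)=\emptyset$. For $x'$ near $x$ we have $f(x')\subset f(x)+W$, so $v+W$ misses $f(x')+K$. □

## 4 The relations between well-posedness and recurrence

In this section **$Y$ is a Banach space and (C) holds**. We consider two properties of the pair $(X,C)$, which involve only very regular objectives.

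**(UP)** $(lP)$ is well-posed for every continuous $f$ with compact convex values such that $f+\bar C$ is convex-like and $\mathcal F^l$ is a singleton.

**(UQ)** $(lQ)$ is well-posed for every continuous concave-like $f$ with compact convex values such that $\mathcal G^l$ is a singleton.

Rescale the norm of $Y$ so that $k+y\in\bar C$ whenever $\|y\|\le1$. Put
$$D(x)=\{p\in Y^*:p\ge0\text{ on }C(x),\ p(k)=1\},$$
and define $\bar D$ from $\bar C$ in the same way. These sets are nonempty and convex, $D(x)\subset\bar D$, and $\|p\|\le1$ on $\bar D$. For nonempty compact convex $A$, the separation theorem gives
$$y\in A+C(x)\iff p(y)\ge\min p(A),\quad\forall p\in D(x),\tag{4}$$
and likewise for $\bar C$ and $\bar D$.

Let $f$ have compact convex values and put $\varphi(x,p)=\min p(f(x))$. By (4), $\mathcal F^l(\varepsilon)=\{F\le\varepsilon\}$ and $\mathcal G^l(\varepsilon)=\{G\le\varepsilon\}$ for the gap functions
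$$F(x)=\sup_{p\in D(x),\,y\in X}[\varphi(x,p)-\varphi(y,p)],\qquad G(x)=\sup_{p\in D(x),\,y\in X}[\varphi(y,p)-\varphi(x,p)].\tag{5}$$

We shall use three elementary facts.

- If $\varphi(\cdot,p)$ is convex for each $p\in\bar D$, then $f+\bar C$ is convex-like.
- A finite sum $\sum g_i(x)B_i$, with $g_i$ continuous and $B_i$ compact convex, is a continuous mapping with compact convex values. It is concave-like if each $g_i$ is nonnegative and convex and $0\in B_i$.
- If the $A_j$ are uniformly bounded compact convex sets and the $\beta_j>0$ are summable, then $\sum_{j\ge1}\beta_jA_j$ is compact and convex, being a continuous affine image of $\prod A_j$. The minimum of $p$ on it is $\sum\beta_j\min p(A_j)$.

**Lemma 11.** *Each of (UP) and (UQ) implies that $X$ is locally compact.*

**Proof:** Otherwise $X$ contains a bounded sequence $\{x_n\}$ with no convergent subsequence. Its closed linear span $Z$ is separable, so a sequence of unit functionals $\xi_i$ separates the points of $Z$. The operator $T:Z\to\ell_2$, $Tz=(2^{-i}\xi_i(z))_i$, is injective and compact. We may assume that $Tx_n\to w$.

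If $w\notin T(Z)$, put $a=x_1$. If $w=Tv$, let $a$ be the point of $X\cap[x_1,v]$ nearest to $v$. In both cases $a$ is the only point of $X\cap Z$ that $T$ maps into $[Ta,w]$.

Let $Q_j\subset X\cap Z$ be the closed convex hull of $\{a\}\cup\{x_n:n\ge j\}$. The set $T(Q_j)$ lies within distance $\sup_{n\ge j}\|Tx_n-w\|$ of $[Ta,w]$. Hence $\bigcap_jQ_j=\{a\}$. The function
$$g(x)=\sum_{j\ge1}2^{-j}\operatorname{dist}(x,Q_j)$$
is convex and Lipschitz, vanishes only at $a$, and satisfies $g(x_n)\le2^{-n}\|x_n-a\|\to0$. For $f(x)=\{g(x)k\}$ we have $F=g$, and for $f(x)=g(x)[0,-k]$ we have $G=g$. So both properties fail. □

Given $a\in X$ and a direction $d$, we write $R=a+\mathbb R_+d$ and fix a continuous affine function $\ell$ on $\mathfrak X$ with $\ell(a+td)=t$.

**Theorem 12.** *If (UP) holds, then $C$ is recurrent.*

**Proof:** Fix $a$, $d$ and a sequence $v_j\in C(a)$. By Lemma 3 (ii), it suffices to find $t>0$ such that all $v_j$ lie in $C(a+td)$. We may assume that $\|v_j\|\le1$. Put
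$$B=\sum_j2^{-j}[0,v_j],\qquad h(p)=-\min p(B)=\sum_j2^{-j}p(v_j)^-.$$
Then $0\le h\le1$ on $\bar D$. Define
$$f(x)=\big(1-\exp(-\ell(x)^+)\big)B+\big(\ell(x)^-+\operatorname{dist}(x,R)\big)k.$$
For $p\in\bar D$,
$$\varphi(x,p)=\ell(x)^-+h(p)\exp(-\ell(x)^+)+\operatorname{dist}(x,R)-h(p).$$
The function $\tau\mapsto\tau^-+h(p)\exp(-\tau^+)$ has derivative $-1$ for $\tau<0$ and $-h(p)\exp(-\tau)$ for $\tau>0$, so it is convex. Thus $f+\bar C$ is convex-like. The infimum of $\varphi(\cdot,p)$ is $-h(p)$, and it is approached along $R$. Therefore
$$F(x)=\ell(x)^-+\operatorname{dist}(x,R)+\exp(-\ell(x)^+)\sup_{p\in D(x)}h(p).$$

We have $F(a)=0$ and $F(a+nd)\le\exp(-n)$. So $(lP)$ is solvable but not well-posed. By (UP), $F$ has a zero $z\neq a$. Then $z=a+td$ with $t>0$, and $h=0$ on $D(z)$. By (4), all $v_j$ lie in $C(z)$. □

For $(lQ)$ the construction can carry two families of vectors at once. We encode one by a function with many corners and the other by a differentiable function, so that their contributions cannot cancel.

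**Lemma 13.** *Assume (L) and (UQ). Let $a,b\in X$, let $d$ be a direction, and let $x_n=b+t_nd$ with $0<t_n\to\infty$. Suppose that $v_j\in C(a)$ for all $j$, and that $w_j\in C(x_n)$ whenever $j\le n$. Then there is $t>0$ such that all $v_j$ and all $w_j$ lie in $C(a+td)$.*

**Proof:** We may assume that $\|w_j\|\le1$.

*Step 1: a convex function vanishing exactly on $R$.* The sets
$$Q_j=a+\{\alpha d+\beta(b-a):0\le\beta\le1,\ \alpha\ge j\beta\}$$
are finite dimensional polyhedra. Each contains $R$, and $x_n\in Q_j$ when $t_n\ge j$. If a point lies in every $Q_j$, the corresponding coefficients $\alpha$ are bounded, so the coefficients $\beta$ tend to $0$. Hence $\bigcap_jQ_j=R$.

Thus $g=\sum_j2^{-j}\operatorname{dist}(\cdot,Q_j)$ is convex and Lipschitz with zero set $R$. Since $\operatorname{dist}(x_n,Q_j)\le\|b-a\|$ for all $j$ and $n$, we also have $g(x_n)\to0$.

*Step 2: the objective.* The vectors $v_j+qk$, with $j\ge1$ and rational $q>0$, lie in $\operatorname{int}C(a)$ and so are nonzero. Normalize them and enumerate the resulting unit vectors as $\{y_i\}$. Put
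$$A_j=\operatorname{conv}\{2sw_j+s^2k:0\le s\le1\},\qquad\beta_j=\frac{2^{-j}}{1+\max_{n\le j}|\ell(x_n)|},$$
$$B_1=\sum_i2^{-i}[0,y_i],\qquad B_2=\sum_j\beta_jA_j.$$
The sets $B_1$ and $B_2$ are compact and convex and contain $0$. For $p\in\bar D$ we have $|p(w_j)|\le1$, and so
$$h_1(p):=-\min p(B_1)=\sum_i2^{-i}p(y_i)^-,\qquad h_2(p):=-\min p(B_2)=\sum_j\beta_j\big(p(w_j)^-\big)^2.$$
The function $h_2$ is differentiable along every segment in $\bar D$, because the differentiated series converges uniformly. The mapping
$$f(x)=\exp(-\ell(x))B_1+\ell(x)^+B_2+g(x)[0,-k]$$
is continuous and concave-like with compact convex values, and
$$\Psi(x,p):=-\varphi(x,p)=\exp(-\ell(x))h_1(p)+\ell(x)^+h_2(p)+g(x)\ge0.$$

By (5), $G(x)\le\sup_{p\in D(x)}\Psi(x,p)$. Since $h_1=0$ on $D(a)$, we get $G(a)=0$. On $D(x_n)$ the first $n$ terms of $h_2$ vanish, so
$$G(x_n)\le\exp(-\ell(x_n))+2^{-n}+g(x_n)\to0.$$
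Thus $(lQ)$ is solvable but not well-posed. By (UQ), it has a solution $z\ne a$.

*Step 3: the cone at $z$.* By (5), $z$ minimizes $\Psi(\cdot,p)$ on $X$ for every $p\in D(z)$. Since
$$\Psi(a+\ell(z)^+d,p)\le\Psi(z,p)-g(z),$$
we have $g(z)=0$. So $z=a+td$ with $t>0$. Differentiation along $R$ gives
$$\exp(-t)h_1(p)=h_2(p),\qquad\forall p\in D(z).\tag{6}$$

Suppose that $v_j\notin C(z)$ for some $j$. By (4), the interval $I=\{p(v_j):p\in D(z)\}$ contains a negative number.

If $I=\{-s\}$, then $\pm(v_j+sk)\in C(z)$ by (4). Condition (L) gives $-(v_j+sk)\in C(a)$, and hence $-sk\in C(a)$. This is impossible, because $s>0$, $k\in\operatorname{int}C(a)$ and $C(a)\ne Y$.

So the interior of $I$ contains a negative rational number $-q$. Then $p(v_j+qk)$ changes sign along a segment in $D(z)$. On this segment one summand of $h_1$ has a corner at an interior point, and the sum of the other terms is convex. Hence $h_1$ is not differentiable at that point, which contradicts (6).

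Therefore all $v_j$ lie in $C(z)$, and $h_1=0$ on $D(z)$. By (6), $h_2=0$ on $D(z)$, so all $w_j$ lie in $C(z)$ as well. □

**Theorem 14.** *If (L) and (UQ) hold, then $C$ is strongly recurrent.*

**Proof:** We apply Lemma 13 three times.

First take $b=a$, $t_n=n$ and $w_j=0$. Together with Lemma 3 (ii), this shows that $C$ is recurrent.

Next let $a,b\in X$ and a direction $d$ be given. By Lemma 3 (i), there are $t_n\to\infty$ with $C(b)\subset C(b+t_nd)$. So Lemma 13 applies to any sequences $v_j\in C(a)$ and $w_j\in C(b)$. By Lemma 3 (ii),
$$C(a)\cup C(b)\subset C(a+td)\quad\text{for some }t>0.\tag{7}$$

Finally, fix $a$ and $d$, and take any $b_j\in X$ and $w_j\in C(b_j)$. Put $x_0=a$. By (7) and Lemma 3 (i), we can choose successively $x_n=a+t_nd$ with $t_n\ge n$ and
$$C(x_{n-1})\cup C(b_n)\subset C(x_n).$$
Then $w_j\in C(x_n)$ for $j\le n$. Lemma 13, with $b=a$ and $v_j=0$, places all $w_j$ in one cone $C(a+td)$ with $t>0$. Lemma 3 (ii), with $S=\bigcup_{x\in X}C(x)$, completes the proof. □

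## 5 Characterizations of well-posedness of l-set convex optimization problems

**Theorem 15.** *Let $Y$ be a Banach space and let (C) and (N) hold. The following are equivalent:*

*(i) $X$ is locally compact and $C$ is recurrent;*

*(ii) for every $f$ satisfying (p1) and (p2), $(lP)$ is well-posed if and only if $\mathcal F^l$ is nonempty and bounded;*

*(iii) (UP) holds.*

**Proof:** Theorem 6 gives (i) ⇒ (ii). The mappings in (UP) satisfy (p1) and (p2), so (ii) ⇒ (iii). Lemma 11 and Theorem 12 give (iii) ⇒ (i). □

**Theorem 16.** *Let $Y$ be a Banach space and let (C) and (L) hold. The following are equivalent:*

*(i) $X$ is locally compact and $C$ is strongly recurrent;*

*(ii) for every $f$ satisfying (q1) and (q2), $(lQ)$ is well-posed if and only if $\mathcal G^l$ is nonempty and bounded;*

*(iii) (UQ) holds.*

**Proof:** Theorem 7 gives (i) ⇒ (ii). The mappings in (UQ) satisfy (q1) and (q2), so (ii) ⇒ (iii). Lemma 11 and Theorem 14 give (iii) ⇒ (i). □

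By Lemma 4, both theorems apply to every uniformly pointed cone mapping in $\mathbb R^m$ that has closed graph and satisfies (C). In the examples below, $Y=\mathbb R^2$, $k=(0,1)$ and $e=-k$. The first separates the two theorems.

**Example 17.** Let $X=\mathbb R$ and $C(x)=\{(u,v):v+3u\sin x\ge|u|\}$. This mapping is uniformly pointed and satisfies (C), and
$$D(x)=\{(\tau,1):|\tau-3\sin x|\le1\}.$$
We have $C(x)\subset C(z)$ exactly when $\sin x=\sin z$. So $C$ is recurrent but not strongly recurrent. Hence (UP) holds and (UQ) fails.

Take $f(x)=\{(-x,\,5(|x|-\pi/2)^+)\}$, which satisfies (p1) and (p2). For $0<|\tau|\le4$, the only minimizer of $\varphi(\cdot,(\tau,1))$ is $(\pi/2)\operatorname{sign}\tau$. By (5), $\mathcal F^l=\{-\pi/2,\pi/2\}$ and $F(0)=\pi/2$. The problem is well-posed by Theorem 15. However, $\mathcal F^l(\varepsilon)$ is disconnected for $0\le\varepsilon<\pi/2$, so neither Theorem 19 nor Theorem 32 of [10] applies.

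In Theorem 15, condition (N) cannot be omitted, or replaced by pointedness of each cone.

**Example 18.** Let $X=\mathbb R_+$ and $C(x)=\{(u,v):v\ge0,\ v+u\exp(-x)\ge0\}$. These cones are pointed and increase with $x$, so $C$ is recurrent and (C) holds. For $f(x)=\{(x,0)\}$, formula (5) gives $F(x)=x\exp(-x)$. The solution is unique, but $F(n)\to0$. So (UP) fails.

In Theorem 16, condition (L) cannot be omitted.

**Example 19.** Let $X=\mathbb R$ and $C(x)=\{(u,v):v+u\sin x\ge0\}$. Then (C) holds, $D(x)=\{(\sin x,1)\}$, and $C$ is not strongly recurrent. We show that (UQ) nevertheless holds.

Let $f$ be as in (UQ), with solution $a$. The function $\Psi(x,\tau)=-\varphi(x,(\tau,1))$ is continuous, and convex in $x$. Let $J(x)$ be the subdifferential of $\Psi(\cdot,\sin x)$ at $x$. Then $J$ is locally bounded, has closed graph and nonempty interval values, and $0\in J(x)$ exactly when $x=a$.

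It follows that $J$ has constant sign on $(a,\infty)$. The sign is positive, since convexity gives $J(a+2\pi)\subset\mathbb R_+$. By compactness, $J\ge c>0$ on $[a+1,a+1+2\pi]$. The sine takes every value in $[-1,1]$ on this interval, so convexity yields
$$G(x)\ge\Psi(x,\sin x)-\Psi(x-1,\sin x)\ge c,\qquad\forall x\ge a+2+2\pi.$$
The same argument applies to the left of $a$. Thus $G(x_n)\to0$ forces $\{x_n\}$ to be bounded. Since $G$ is lower semi-continuous by (5), $(lQ)$ is well-posed.
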